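# A SHORT CONVERGENCE PROOF FOR DECENTRALIZED HESSIAN-CORRECTED MOMENTUM ON COMPACT SUBMANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main convergence theorem for decentralized projected Riemannian stochastic Hessian-corrected momentum (DPRSHCM). Measuring all distances in an iteration from the current induced mean shows that this mean follows an inexact gradient method. It also shows that the speed of the nodes is bounded by a moving average of their search directions. Three inequalities in one sequence norm then give the theorem, without a Lyapunov function or fourth-moment estimates. The proof covers the entire parameter range of the original theorem and implies its bounds with their explicit constants. A second choice of weights in the same argument removes the logarithmic factor, so the schedule that is independent of the iteration budget has per-node oracle complexity $\mathcal O(\epsilon^{-3/2})$.

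## 1 INTRODUCTION

We consider $n$ nodes that exchange information with their neighbors in order to solve

$$\min_{x\in\mathcal M}\ F(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\mathbb E_{\xi_i}[F_i(x;\xi_i)], \tag{1.1}$$

where $\mathcal M$ is a compact embedded submanifold and node $i$ can sample only its own loss.

Anonymous (2027), called the *source paper* below, introduced DPRSHCM for this problem. Labels with the prefix S refer to that paper. Its main result, Theorem S6.1, concerns stepsizes proportional to $(k+1)^{-1/3}$. After $K$ iterations, the expected squared gradient norm is $\mathcal O(K^{-2/3}\log K)$ and the squared consensus error is $\mathcal O(K^{-2/3})$.

The difficulty is a feedback loop. Moving the iterates creates estimation error, and this error moves the iterates. The source paper controls the loop through eighteen auxiliary statements, SE.1–SE.18. They include weighted second- and fourth-moment inequalities, a descent inequality with quartic consensus terms, and a tracking recursion coupled to the estimator.

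This paper makes two contributions.

- **A simpler proof at full strength.** Four short lemmas replace those eighteen statements. The hypotheses of Theorem S6.1 imply ours, and our bounds imply its bounds (Theorem 6.1 and Appendix C). The only external results used are classical properties of the nearest-point projection.
- **No logarithmic factor.** The same lemmas give the rate $\mathcal O(K^{-2/3})$ for the same algorithm, schedule and output rule.

## 2 RELATED WORK

The closest analyses are those of the source paper and of Deng & Hu (2026), who treat two-point recursive momentum with a coupled Lyapunov function. Both build on the projected gradient tracking of Deng & Hu (2025). We retain three ingredients from earlier work and prove each of them here:

- The bounds on the correction operator are from the source paper.
- The induction that keeps the iterates near $\mathcal M$ follows Hu & Deng (2024), Deng & Hu (2026) and the source paper.
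- The estimator recursion and its weighted summation follow Tran & Cutkosky (2022) and Cutkosky & Orabona (2019).

Closing a cycle of inequalities between sequence norms is the small-gain method, which Nedić et al. (2017) applied to gradient tracking. Li & Hu (2026) expand the polar projection at the network average to analyze a landing method. Levy et al. (2021) use bounded objective values to avoid the logarithm in Euclidean recursive momentum, and we borrow that idea. Jiang et al. (2026) avoid it with a stepsize that depends on the budget.

## 3 PRELIMINARIES

### 3.1 Notation

We identify the ambient matrix space with a Euclidean space with norm $\|\cdot\|$. Linear maps carry the operator norm. For a network variable $\mathbf z=(z_1,\dots,z_n)$, put

$$\hat z:=\frac1n\sum_i z_i,\qquad \|\mathbf z\|^2:=\frac1n\sum_i\|z_i\|^2 .$$

Unlike the network norm of the source paper, this one includes the factor $1/n$. A single vector is identified with the list of its $n$ copies, which has the same norm. Note that $\|\hat z\|\le\|\mathbf z\|$ and $\|z_i\|\le\sqrt n\,\|\mathbf z\|$. Matrices of size $n\times n$ act on the node index, and $J:=\mathbf 1\mathbf 1^\top/n$. The samples drawn before iteration $k$ generate the $\sigma$-algebra $\mathcal F_k$.

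### 3.2 Compact submanifolds and proximal smoothness

Let $P_x$ be the orthogonal projector onto $T_x\mathcal M$. The map $x\mapsto P_x$ is smooth on the compact manifold $\mathcal M$, so it has a Lipschitz constant $L_2$.

The manifold is *$R$-proximally smooth* if each $z$ with $\operatorname{dist}(z,\mathcal M)<R$ has a unique nearest point $\Pi(z)\in\mathcal M$. In that case $z-\Pi(z)$ is normal at $\Pi(z)$. For $0<2\delta<R$, the map $\Pi$ is $R/(R-2\delta)$-Lipschitz on $\{z:\operatorname{dist}(z,\mathcal M)\le2\delta\}$, and

$$\|(I-P_y)(x-y)\|\le\frac{\|x-y\|^2}{2R},\qquad x,y\in\mathcal M \tag{3.1}$$

(Clarke et al., 1995, Theorems 4.1 and 4.8). Moreover, $\Pi$ is smooth on the open $R$-tube, and $D\Pi(x)=P_x$ for $x\in\mathcal M$ (Dudek & Holly, 1994; Leobacher & Steinicke, 2021, Theorems 2 and C). Taylor's theorem and compactness therefore give a constant $Q$ with

$$\|\Pi(x+u)-x-P_xu\|\le Q\|u\|^2,\qquad x\in\mathcal M,\quad \|u\|\le2\delta. \tag{3.2}$$

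Any $Q$ with this property may be used below.

### 3.3 Stationary points

The *induced mean* of $\mathbf x\in\mathcal M^n$ is $\bar x:=\Pi(\hat x)$. It minimizes $\|\mathbf x-z\|^2=\|\mathbf x-\hat x\|^2+\|\hat x-z\|^2$ over $z\in\mathcal M$. A random $\mathbf x$ is *$\epsilon$-stationary* if $\mathbb E\|\mathbf x-\bar x\|^2\le\epsilon$ and $\mathbb E\|\operatorname{grad}F(\bar x)\|^2\le\epsilon$, where $\operatorname{grad}f(x):=P_x\nabla f(x)$.

## 4 PROBLEM AND ASSUMPTIONS

The following conditions are contained in those of the source paper.

**Assumption 4.1** (Smoothness)**.** *The set $\mathcal M$ is a compact, $C^\infty$, embedded, $R$-proximally smooth submanifold. Each $f_i$ is $C^2$ near $\operatorname{conv}\mathcal M$. On $\operatorname{conv}\mathcal M$, its gradient is $L_f$-Lipschitz and*

$$\|\nabla f_i(x)+\nabla^2f_i(y)(y-x)-\nabla f_i(y)\|\le\tfrac\rho2\|x-y\|^2 .$$

Let $G$, $G_\nabla$ and $M_H$ be the maxima of $\|\operatorname{grad}f_i\|$, $\|\nabla f_i\|$ and $\|\nabla^2f_i\|$ over $i$ and $\mathcal M$. Fix any $L\ge G$ such that, for $x,y\in\mathcal M$,

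$$\begin{aligned}f_i(y)&\le f_i(x)+\langle\operatorname{grad}f_i(x),y-x\rangle+\tfrac L2\|y-x\|^2,\\ \|\operatorname{grad}f_i(y)-\operatorname{grad}f_i(x)\|&\le L\|y-x\|.\end{aligned} \tag{4.1}$$

Such an $L$ exists: $L_f+G_\nabla/R$ suffices in the first line by (3.1), and $L_f+L_2G_\nabla$ suffices in the second.

**Assumption 4.2** (Network)**.** *The mixing matrix $W$ is nonnegative and doubly stochastic, and $\sigma_2:=\|W-J\|<1$.*

**Assumption 4.3** (Oracle)**.** *Let $x\in\mathcal M$ and $u\in T_x\mathcal M$ be $\mathcal F_k$-measurable. Given $\mathcal F_k$, the samples $\nabla F_i(x;\xi_{i,k})$ and $\nabla^2F_i(x;\xi_{i,k})u$ have means $\nabla f_i(x)$ and $\nabla^2f_i(x)u$, and variances at most $\nu_i^2$ and $\sigma_{\nabla^2,i}^2\|u\|^2$.*

Put $\nu^2:=\max_i\nu_i^2$ and $\sigma_H^2:=\max_i(2L_2^2\nu_i^2+2\sigma^2_{\nabla^2,i})$.

## 5 THE HESSIAN-CORRECTED MOMENTUM METHOD

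The derivative of the ambient vector field $\operatorname{grad}f_i$ along $u\in T_y\mathcal M$ is

$$H_i(y)u:=DP(y)[u]\,\nabla f_i(y)+P_y\nabla^2f_i(y)u .$$

Replacing $f_i$ by $F_i(\cdot\,;\xi)$ defines $H_i(y;\xi)u$. The next lemma is proved in Appendix A, where $L_H$ is given explicitly.

**Lemma 5.1** (Correction operator)**.** *Let $x,y\in\mathcal M$ and $u=P_y(y-x)$. Then*

$$\|H_i(y)u\|\le L\|y-x\|,\qquad \|\operatorname{grad}f_i(x)+H_i(y)u-\operatorname{grad}f_i(y)\|\le L_H\|y-x\|^2 .$$

*If $x$ and $y$ are $\mathcal F_k$-measurable, then $\operatorname{grad}F_i(y;\xi_{i,k})$ and $H_i(y;\xi_{i,k})u$ are conditionally unbiased, with variances at most $\nu^2$ and $\sigma_H^2\|y-x\|^2$.*

Fix a radius $L_d\ge G$, and let $\operatorname{clip}$ be the projection onto the ball $\{z:\|z\|\le L_d\}$. Clipping does not increase the distance to any point of this ball.

**Algorithm 1** (DPRSHCM; Anonymous, 2027)**.** Start from $x_{i,0}=x_0\in\mathcal M$, $q_{i,0}=\operatorname{grad}F_i(x_0;\xi_{i,0})$ and $\mathbf s_{-1}=\mathbf d_{-1}=0$. For $k\ge0$, compute

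$$\begin{aligned}
d_{i,k}&=\operatorname{clip}(q_{i,k}), &\mathbf s_k&=W\mathbf s_{k-1}+\mathbf d_k-\mathbf d_{k-1},\\
v_{i,k}&=P_{x_{i,k}}s_{i,k}, &\mathbf y_k&=W\mathbf x_k-\alpha_k\mathbf v_k,\\
x_{i,k+1}&=\Pi(y_{i,k}), &u_{i,k+1}&=P_{x_{i,k+1}}(x_{i,k+1}-x_{i,k}),
\end{aligned}$$

$$q_{i,k+1}=(1-\tau_k)\big(d_{i,k}+H_i(x_{i,k+1};\xi_{i,k+1})u_{i,k+1}\big)+\tau_k\operatorname{grad}F_i(x_{i,k+1};\xi_{i,k+1}). \tag{5.1}$$

Return $\mathbf x_{\hat k}$, where $\hat k$ is uniform on $\{\lceil K/2\rceil,\dots,K-1\}$ and independent of the samples.

## 6 CONVERGENCE ANALYSIS

### 6.1 Diminishing stepsizes

For $\alpha_0,K_H>0$, the schedule is

$$\alpha_k=\alpha_0(k+1)^{-1/3},\qquad\tau_k=2K_H\alpha_k\alpha_{k+1}.$$

Choose $0<\delta<R(1-\sigma_2)/2$ and set

$$\ell:=\frac R{R-2\delta},\quad \varrho:=\ell\sigma_2<1,\quad \kappa:=\ell\sum_{j\ge0}\varrho^j(j+2)^{1/3},\quad V:=\frac{3L_d}{1-\sigma_2},\quad c:=\kappa V .$$

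With $\lambda:=2^{4/3}\kappa^2/K_H$, we require

$$2\lambda\sigma_H^2+n(\lambda VL_H)^2\le\frac1{96},\qquad \alpha_0\le\min\Big\{\frac{(1-\varrho)\delta}{\ell\sqrt n\,V},\frac1L\Big\},\qquad\tau_0\le1. \tag{6.1}$$

These conditions are met by taking $K_H$ large and then $\alpha_0$ small. The bounds involve $\Delta_0:=F(x_0)-\min_{\mathcal M}F$, $\Delta_{\mathcal M}:=\max_{\mathcal M}F-\min_{\mathcal M}F$ and the following constants, none of which depends on $K$:

$$\begin{aligned}
A&:=\frac{2\nu^2}{\tau_0}+A_t, & A_t&:=\frac{L_d^2}{1-\sigma_2}+\frac{32K_H^2\alpha_0^4(4L_d^2+\nu^2)}{(1-\sigma_2)^2},\\
B&:=C^2+8K_H\nu^2+B_t, & B_t&:=\frac{8(L^2+\sigma_H^2)c^2}{(1-\sigma_2)^2},\\
C&:=L(1+L_2)c+5Qc^2, & B'&:=\frac{L_d^2}{K_H^2\alpha_0^6}.
\end{aligned}$$

**Theorem 6.1** (Diminishing-stepsize convergence)**.** *Under Assumptions 4.1–4.3 and (6.1), Algorithm 1 and the means $\bar x_k$ are well defined. For every $K\ge2$,*

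$$\mathbb E\|\operatorname{grad}F(\bar x_{\hat k})\|^2\le\frac{12}{\alpha_0K^{2/3}}\Big[\Delta_0+A\alpha_0+\big(B+\tfrac19B'\big)\alpha_0^3(1+\log K)\Big], \tag{6.2}$$

$$\mathbb E\|\mathbf x_{\hat k}-\bar x_{\hat k}\|^2\le\frac{2^{2/3}c^2\alpha_0^2}{K^{2/3}}, \tag{6.3}$$

*and also*

$$\mathbb E\|\operatorname{grad}F(\bar x_{\hat k})\|^2\le\frac{12}{\alpha_0K^{2/3}}\Big[\Delta_{\mathcal M}+A\alpha_0+3(B+4B')\alpha_0^3\Big]. \tag{6.4}$$

*Hence $\mathcal O(\epsilon^{-3/2})$ stochastic gradients and Hessian–vector products per node suffice for an $\epsilon$-stationary point.*

Appendix C checks that (6.2) and (6.3) imply Theorem S6.1 as stated, including its constants.

### 6.2 Structure of the proof

For positive nonincreasing weights $w_k$ and a random sequence $z=(z_k)$, define

$$\|z\|_w^2:=\sum_{k=0}^{K-1}w_k\,\mathbb E\|z_k\|^2 .$$

Delaying a sequence, with zeros inserted at the start, does not increase this norm.

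Let $p_k:=\operatorname{grad}F(\bar x_k)$. Appendix B introduces one error $\eta_k$ that bounds both the distance from $\mathbf v_k$ to $p_k$ and the error in the gradient step taken by $\bar x_k$. It then proves

$$\|p\|_w^2\le2\Lambda+\|\eta\|_w^2,\qquad \|\mathbf v\|_w\le\|p\|_w+\|\eta\|_w,\qquad \|\eta\|_w^2\le\tfrac1{16}\|\mathbf v\|_w^2+3Z . \tag{6.5}$$

Here $\Lambda\ge0$ bounds a weighted sum of objective decreases, and $Z$ is an explicit combination of $w_0$ and $\|\alpha\|_w^2$. Substitution gives $\|p\|_w^2\le4(\Lambda+Z)$. The weights $w_k=\alpha_k$ yield (6.2), and the weights $w_k=1$ yield (6.4).

Three choices keep the argument short.

1. We expand $\Pi$ only at $\bar x_k$. The mixing term then vanishes on averaging, because $\hat x_k-\bar x_k$ is normal at that point.
2. We bound one factor of the Taylor remainder pathwise. Only the second moment of the speed remains, and the triangle inequality for $\|\cdot\|_w$ controls it.
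3. We bound the tracking error directly by the stepsizes, which takes it out of the feedback loop.

## 7 CONCLUSIONS AND LIMITATIONS

The main theorem for DPRSHCM follows from an inexact gradient step for the induced mean and one small-gain estimate. The logarithm in its rate comes from weighting the analysis by the stepsizes, and disappears when the initial gap is replaced by the range of $F$ on $\mathcal M$. As in the source paper, the argument relies on clipping and on a momentum scale that depends on the network. We do not reprove the constant-parameter results, Theorems S6.2 and S6.3, although (6.4) attains the complexity order of the former without a prescribed budget.

## A PROOFS FOR THE CORRECTION OPERATOR

The map $\mathcal Q(z):=P_{\Pi(z)}$ is smooth on the open $R$-tube. Let $C_Q$ be the maximum of $\|D^2\mathcal Q\|$ on the closed $R/2$-tube. As in the source paper, set

$$L_H:=C_PG_\nabla+L_2L_f+\frac\rho2+\frac{M_H}{2R},\qquad C_P:=\max\Big\{\frac{C_Q}2,\ \frac2{R^2}+\frac{L_2}R\Big\}.$$

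*Proof of Lemma 5.1.* The first bound holds because $H_i$ is the derivative of an $L$-Lipschitz map and $\|u\|\le\|y-x\|$. In the same way, $\|DP(y)[u]\|\le L_2\|u\|$. The oracle claims now follow from linearity and $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$.

Since $D\Pi(y)=P_y$, the operator $E:=P_x-P_y+DP(y)[u]$ equals $\mathcal Q(x)-\mathcal Q(y)-D\mathcal Q(y)[x-y]$. We claim that $\|E\|\le C_P\|x-y\|^2$. If $\|x-y\|\le R$, the chord lies in the closed $R/2$-tube and Taylor's theorem applies. Otherwise use $\|E\|\le2+L_2\|x-y\|$. Finally,

$$\begin{aligned}\operatorname{grad}f_i(x)+H_i(y)u-\operatorname{grad}f_i(y)={}&E\nabla f_i(y)+(P_x-P_y)\big(\nabla f_i(x)-\nabla f_i(y)\big)\\&+P_y\big(\nabla f_i(x)+\nabla^2f_i(y)(y-x)-\nabla f_i(y)\big)\\&-P_y\nabla^2f_i(y)(I-P_y)(y-x).\end{aligned}$$

By the claim, Assumption 4.1 and (3.1), these four terms contribute the four summands of $L_H$. □

## B CONVERGENCE ANALYSIS: AUXILIARY LEMMAS AND PROOFS

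The hypotheses of Theorem 6.1 hold throughout. Write

$$g_{i,k}:=\operatorname{grad}f_i(x_{i,k}),\qquad\boldsymbol\varepsilon_k:=\mathbf d_k-\mathbf g_k,\qquad t_k:=\|\mathbf s_k-\hat d_k\|,$$

$$\mu_k:=\|\mathbf x_{k+1}-\mathbf x_k\|/\alpha_k,\qquad \eta_k:=\|\boldsymbol\varepsilon_k\|+t_k+C\alpha_k .$$

Thus $\boldsymbol\varepsilon_k$ is the estimator error, $t_k$ is the tracking error, and $\mu_k$ is the speed.

### B.1 Auxiliary lemmas

**Lemma B.1** (Distances from the mean)**.** *The iterates and their induced means are well defined. The points $y_{i,k}$ and $\hat x_{k+1}$ lie within $2\delta$ of $\bar x_k$, and*

$$\|\mathbf v_k\|\le V,\qquad\|\mathbf x_k-\bar x_k\|\le c\alpha_k,\qquad\|\mathbf x_{k+1}-\bar x_k\|\le c\alpha_k .$$

*Moreover, $\mu_k\le2c$ and $\|\mu\|_w\le2\kappa\|\mathbf v\|_w$.*

*Proof.* Averaging the tracking update gives $\hat s_k=\hat d_k$. Hence

$$\mathbf s_{k+1}-\hat d_{k+1}=(W-J)(\mathbf s_k-\hat d_k)+(I-J)(\mathbf d_{k+1}-\mathbf d_k),$$

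and therefore

$$t_0\le L_d,\qquad t_{k+1}\le\sigma_2t_k+\|\mathbf d_{k+1}-\mathbf d_k\|. \tag{B.1}$$

Since $\|\mathbf d_k\|\le L_d$, we get $t_k\le2L_d/(1-\sigma_2)$ and $\|\mathbf v_k\|\le\|\mathbf s_k\|\le t_k+L_d\le V$.

Define $b_0=0$ and $b_{k+1}=\varrho b_k+\ell\alpha_k\|\mathbf v_k\|$. By (6.1), $b_k\le\ell\alpha_0V/(1-\varrho)\le\delta/\sqrt n$. We show by induction that $\|\mathbf x_k-\bar x_k\|\le b_k$, which is clear for $k=0$.

If this holds at $k$, every $x_{j,k}$ is within $\delta$ of $\bar x_k$. Also $\alpha_k\|v_{i,k}\|\le\alpha_0\sqrt n\,V\le\delta$. Thus $y_{i,k}$ and $\hat x_k$ are within $2\delta$ of $\bar x_k$, where $\Pi$ is $\ell$-Lipschitz. Consequently,

$$\|\mathbf x_{k+1}-\bar x_k\|\le\ell\|\mathbf y_k-\hat x_k\|=\ell\|(W-J)(\mathbf x_k-\bar x_k)-\alpha_k\mathbf v_k\|\le b_{k+1}.$$

In particular $\|\hat x_{k+1}-\bar x_k\|\le\delta$, so $\bar x_{k+1}$ is well defined. Its minimizing property gives $\|\mathbf x_{k+1}-\bar x_{k+1}\|\le b_{k+1}$, which completes the induction.

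Unroll the recursion for $b_k$ and use $\alpha_{k-1-j}\le(j+2)^{1/3}\alpha_k$:

$$\frac{b_k}{\alpha_k}\le\ell\sum_{j=0}^{k-1}\varrho^j(j+2)^{1/3}\|\mathbf v_{k-1-j}\|\le\kappa V=c .$$

This proves the distance bounds. The triangle inequality through $\bar x_k$ gives $\mu_k\le b_k/\alpha_k+b_{k+1}/\alpha_{k+1}$. So $\mu$ is bounded by a nonnegative combination of the sequence $(\|\mathbf v_k\|)$ and its delays, with total coefficient $2\kappa$. Both claims about $\mu$ follow. □

**Lemma B.2** (Inexact gradient step)**.** *For every $k\ge0$,*

$$\|\mathbf v_k-p_k\|\le\eta_k,\qquad \|p_k\|^2\le\frac2{\alpha_k}\big(F(\bar x_k)-F(\bar x_{k+1})\big)+\eta_k^2 .$$

*Proof.* Put $P:=P_{\bar x_k}$, so that $Pp_k=p_k$ and

$$v_{i,k}-p_k=P_{x_{i,k}}(s_{i,k}-p_k)+(P_{x_{i,k}}-P)p_k .$$

Split $\mathbf s_k-p_k=(\mathbf s_k-\hat d_k)+\hat\varepsilon_k+(\hat g_k-p_k)$. By (4.1), Lemma B.1 and $\|p_k\|\le L$,

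$$\|\mathbf v_k-p_k\|\le t_k+\|\boldsymbol\varepsilon_k\|+L(1+L_2)c\alpha_k=\eta_k-5Qc^2\alpha_k. \tag{B.2}$$

Apply (3.2) at $\bar x_k$ to each $y_{i,k}-\bar x_k$, and average over $i$. We have $\hat y_k=\hat x_k-\alpha_k\hat v_k$ and $P(\hat x_k-\bar x_k)=0$. Also $\|\mathbf y_k-\bar x_k\|\le(c+V)\alpha_k\le2c\alpha_k$. Hence

$$\|\hat x_{k+1}-\bar x_k+\alpha_kP\hat v_k\|\le4Qc^2\alpha_k^2 .$$

A second application of (3.2) at $\bar x_k$ gives

$$\|\bar x_{k+1}-\bar x_k-P(\hat x_{k+1}-\bar x_k)\|\le Qc^2\alpha_k^2 .$$

Thus $h:=(\bar x_k-\bar x_{k+1})/\alpha_k$ satisfies $\|h-P\hat v_k\|\le5Qc^2\alpha_k$. Since $\|P\hat v_k-p_k\|\le\|\mathbf v_k-p_k\|$, (B.2) yields $\|h-p_k\|\le\eta_k$. By (4.1) and $L\alpha_k\le1$,

$$F(\bar x_{k+1})-F(\bar x_k)\le-\alpha_k\langle p_k,h\rangle+\frac{\alpha_k}2\|h\|^2=\frac{\alpha_k}2\big(\|h-p_k\|^2-\|p_k\|^2\big).\qquad\square$$

### B.2 Estimator and tracking bounds

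In the next two proofs we condition on $\mathcal F_{k+1}$. This fixes $\mathbf x_k$, $\mathbf x_{k+1}$ and $\mathbf d_k$, so Lemma 5.1 applies to both samples in (5.1).

**Lemma B.3** (Tracking error)**.** *We have $\|t\|_w^2\le A_tw_0+B_t\|\alpha\|_w^2$.*

*Proof.* Clipping gives $\|\mathbf d_{k+1}-\mathbf d_k\|\le\|\mathbf q_{k+1}-\mathbf d_k\|$. By (5.1),

$$q_{i,k+1}-d_{i,k}=(1-\tau_k)H_i(x_{i,k+1};\xi_{i,k+1})u_{i,k+1}+\tau_k\big(\operatorname{grad}F_i(x_{i,k+1};\xi_{i,k+1})-d_{i,k}\big).$$

Lemma 5.1, $\mu_k\le2c$ and $\|\mathbf g_{k+1}-\mathbf d_k\|\le2L_d$ give

$$\mathbb E\|\mathbf d_{k+1}-\mathbf d_k\|^2\le8(L^2+\sigma_H^2)c^2\alpha_k^2+2(4L_d^2+\nu^2)\tau_k^2 .$$

By (B.1) and convexity, $t_{k+1}^2\le\sigma_2t_k^2+\|\mathbf d_{k+1}-\mathbf d_k\|^2/(1-\sigma_2)$. Summing with the weights $w_{k+1}\le w_k$, we obtain

$$(1-\sigma_2)\|t\|_w^2\le w_0L_d^2+\frac1{1-\sigma_2}\sum_{k<K}w_k\mathbb E\|\mathbf d_{k+1}-\mathbf d_k\|^2 .$$

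It remains to use $\sum_kw_k\tau_k^2\le4w_0K_H^2\sum_k\alpha_k^4\le16w_0K_H^2\alpha_0^4$. □

**Lemma B.4** (Estimator error)**.** *Suppose that $\gamma\ge0$ satisfies*

$$\frac{w_k}{\tau_k}-\frac{w_{k-1}}{\tau_{k-1}}\le\gamma w_k\alpha_k,\qquad k\ge1. \tag{B.3}$$

*Then*

$$\|\boldsymbol\varepsilon\|_w^2\le\frac1{48}\|\mathbf v\|_w^2+\frac{2\nu^2}{\tau_0}w_0+(8K_H\nu^2+4\gamma^2L_d^2)\|\alpha\|_w^2 .$$

*Proof.* Let $e_k:=\mathbb E\|\boldsymbol\varepsilon_k\|^2$. Clipping gives $\|\boldsymbol\varepsilon_k\|\le\|\mathbf q_k-\mathbf g_k\|$, so $e_0\le\nu^2$. It also gives $e_k\le4L_d^2$. By (5.1),

$$\mathbf q_{k+1}-\mathbf g_{k+1}=(1-\tau_k)(\boldsymbol\varepsilon_k+\mathbf r_k)+\boldsymbol\zeta_k ,\qquad r_{i,k}:=g_{i,k}+H_i(x_{i,k+1})u_{i,k+1}-g_{i,k+1}.$$

The noise $\boldsymbol\zeta_k$ has conditional mean zero and conditional second moment at most $2\sigma_H^2\alpha_k^2\mu_k^2+2\tau_k^2\nu^2$. Each node moves by at most $2\sqrt n\,c\alpha_k$, so Lemma 5.1 gives $\|\mathbf r_k\|\le2\sqrt n\,cL_H\alpha_k^2\mu_k$. By convexity,

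$$\big((1-\tau_k)\|\boldsymbol\varepsilon_k\|+\|\mathbf r_k\|\big)^2\le(1-\tau_k)\|\boldsymbol\varepsilon_k\|^2+\|\mathbf r_k\|^2/\tau_k .$$

Since $\alpha_k^2/\tau_k\le2^{1/3}/(2K_H)=\lambda/(4\kappa^2)$, these bounds combine to give

$$e_{k+1}\le(1-\tau_k)e_k+\tau_k\big[2\lambda\sigma_H^2+n(\lambda VL_H)^2\big]\frac{\mathbb E\mu_k^2}{4\kappa^2}+2\tau_k^2\nu^2 .$$

The bracket is at most $1/96$. Multiply by $w_k/\tau_k$ and sum, using $\|\mu\|_w\le2\kappa\|\mathbf v\|_w$ and $\tau_k\le2K_H\alpha_k^2$:

$$\|\boldsymbol\varepsilon\|_w^2\le\sum_{k<K}\frac{w_k}{\tau_k}(e_k-e_{k+1})+\frac1{96}\|\mathbf v\|_w^2+4K_H\nu^2\|\alpha\|_w^2 .$$

Summation by parts and (B.3) bound the sum by $w_0\nu^2/\tau_0+\sum_{k<K}w_k\gamma\alpha_ke_k$. Finally,

$$\gamma\alpha_ke_k\le2\gamma L_d\alpha_k\sqrt{e_k}\le\tfrac12e_k+2\gamma^2L_d^2\alpha_k^2 .$$

Moving $\frac12\|\boldsymbol\varepsilon\|_w^2$ to the left proves the lemma. □

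### B.3 Oracle complexity analysis

*Proof of Theorem 6.1.* The consensus bound (6.3) follows from Lemma B.1 and $\hat k\ge K/2$.

For the gradient bounds, let $\gamma$ satisfy (B.3), let $\Lambda\ge0$ be an upper bound for $\sum_{k<K}(w_k/\alpha_k)\,\mathbb E[F(\bar x_k)-F(\bar x_{k+1})]$, and put

$$Z:=Aw_0+(B+4\gamma^2L_d^2)\|\alpha\|_w^2 .$$

Lemma B.2 gives the first two inequalities of (6.5). The third follows from Lemmas B.3 and B.4, because $\eta_k^2\le3(\|\boldsymbol\varepsilon_k\|^2+t_k^2+C^2\alpha_k^2)$. All the sequences are bounded, so all the norms are finite.

The first two inequalities imply $\|\mathbf v\|_w^2\le4\Lambda+4\|\eta\|_w^2$. The third then gives $\|\eta\|_w^2\le\Lambda/3+4Z$, and the first gives $\|p\|_w^2\le4(\Lambda+Z)$. Since $\hat k$ is uniform on $\lfloor K/2\rfloor\ge K/3$ indices,

$$\mathbb E\|p_{\hat k}\|^2\le\frac{12(\Lambda+Z)}{Kw_{K-1}}. \tag{B.4}$$

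*Weights $w_k=\alpha_k$.* The objective sum telescopes, so we may take $\Lambda=\Delta_0$. The left side of (B.3) is

$$\frac{(k+2)^{1/3}-(k+1)^{1/3}}{2K_H\alpha_0}\le\frac{\alpha_k^2}{6K_H\alpha_0^3}.$$

We therefore take $\gamma=1/(6K_H\alpha_0^3)$, for which $4\gamma^2L_d^2=B'/9$. With $\|\alpha\|_w^2\le\alpha_0^3(1+\log K)$, inequality (B.4) gives (6.2).

*Weights $w_k=1$.* Since $1/\alpha_k$ increases and $0\le F-\min_{\mathcal M}F\le\Delta_{\mathcal M}$ on $\mathcal M$, summation by parts allows $\Lambda=\Delta_{\mathcal M}/\alpha_{K-1}$. The left side of (B.3) is

$$\frac{(k+1)^{1/3}\big((k+2)^{1/3}-k^{1/3}\big)}{2K_H\alpha_0^2}\le\frac{\alpha_k}{K_H\alpha_0^3},$$

because $(k+2)^{1/3}-k^{1/3}\le2(k+2)^{-2/3}$. We take $\gamma=1/(K_H\alpha_0^3)$, for which $4\gamma^2L_d^2=4B'$. With $\|\alpha\|_w^2\le3\alpha_0^2K^{1/3}$, inequality (B.4) gives (6.4).

Each node makes at most $K$ oracle calls of each kind, so (6.3) and (6.4) give the stated complexity. □

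## C COMPARISON WITH THE ORIGINAL STATEMENT

This appendix uses only the definitions of the source paper and is not needed for Theorem 6.1. Take the same $L$, $L_2$, $Q$ and $\delta$ as there. The constants $L_H$, $\sigma_H$ and $\nu$ then also agree. In our notation, the other constants of the source paper satisfy

$$D_d=V^2,\qquad C_x^{\dim}=c^2,\qquad\mathcal K\ge2\kappa,\qquad C_\Delta^{\dim}\ge8c^2,\qquad C_W=\frac{6(1+\sigma_2^2)}{(1-\sigma_2^2)^2}\ge\frac3{(1-\sigma_2)^2}.$$

**Hypotheses.** Condition (SE.45) contains our restriction on $\delta$. Its three bounds on $\alpha_0$ are our first bound, $\alpha_0\le3/(16L)$, and $\tau_0\le1$. Solving a quadratic shows that its threshold $K_H\ge K_H^{\dim}$ is equivalent to

$$2\tilde\lambda\sigma_H^2+n(\tilde\lambda VL_H)^2\le\frac1{180},\qquad\tilde\lambda:=\frac{2^{-2/3}\mathcal K^2}{K_H}.$$

Since $\tilde\lambda\ge\lambda$, condition (SE.45) implies (6.1).

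**Conclusions.** The consensus bounds (6.3) and (S6.3) are identical. The right side of the gradient bound (S6.2) is at least

$$\frac{180}{7\alpha_0K^{2/3}}\Big[\mathcal C_0+\mathcal C_3\alpha_0^3(1+\log K)+\tfrac52\mathcal C_5\alpha_0^5\Big].$$

The definitions (SE.61) and the relations above give

$$\begin{aligned}
\mathcal C_0&\ge\Delta_0+\frac{2\nu^2}{K_H\alpha_0}+\frac{\alpha_0L_d^2}{1-\sigma_2},\qquad\qquad \mathcal C_5\ge\frac{K_H^2(48L_d^2+8\nu^2)}{(1-\sigma_2)^2},\\
\mathcal C_3&\ge\tfrac32L^2c^2+2L^2L_2^2c^2+384Q^2c^4+16K_H\nu^2+B_t+\tfrac{40}{219}B' .
\end{aligned}$$

We have $2\alpha_0/\tau_0\le2/(K_H\alpha_0)$ and $C^2\le3(L^2c^2+L^2L_2^2c^2+25Q^2c^4)$. A termwise comparison therefore yields

$$\Delta_0+A\alpha_0\le2\big(\mathcal C_0+\tfrac52\mathcal C_5\alpha_0^5\big),\qquad B+\tfrac19B'\le2\mathcal C_3 .$$

Since $2\cdot12<180/7$, the bound (6.2) implies (S6.2). Thus Theorem 6.1 contains Theorem S6.1.
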